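\documentclass[1p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\STAT}{\mathrm{STAT}}

\begin{document}
\begin{frontmatter}
\title{Near-Optimal Policies for Any Number of Queues with Size-Independent Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
One server attends $N$ queues with Poisson arrivals and empties one of them in each period. The goal is to minimize the long-run average waiting time. We give a polynomial-time approximation scheme for the optimal state-dependent policy, valid for arbitrary arrival rates. We also give a formula for the optimal cost up to an absolute constant, and a simple policy that attains it. The formula shows, for every instance, how much a fixed timetable loses. In contrast, no index rule is within a constant factor of optimal, and no fully polynomial scheme exists unless P $=$ NP.
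\end{abstract}
\end{frontmatter}

\section{Introduction}

In many service systems, serving a group takes no longer than serving one customer. A shuttle collects everyone at a stop, and one broadcast of a file answers every pending request for it. We study the basic model of this kind. Customers join $N$ queues according to Poisson processes, and in each period a single server chooses one queue and empties it.

Liu and Wang \cite{LW} formulated the case $N=2$ as a Markov decision process (MDP). They found the best state-independent policy and compared it numerically with the optimum of the MDP. Their work leads to two questions for general $N$, where the state space is exponentially large even after truncation. Can a nearly optimal policy still be computed? And how much is lost by not observing the queues?

We answer both questions for the long-run average cost. Section \ref{sec:model} sets up the model. In Section \ref{sec:hybrid} we show that, for rates $\lambda_1\ge\dots\ge\lambda_N$ with sum $\Lambda$, the optimal cost is within an absolute constant of
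\[
\min(1,\Lambda)\cdot\min_j\frac{\big(2+\sum_{i\le j}\sqrt{\lambda_i}\big)^2}{1-\sum_{i>j}\lambda_i},
\]
where $j$ ranges over the values with a positive denominator. This cost is attained by serving the $j$ busiest queues on a timetable and the others on demand. Section \ref{sec:ptas} contains the main result: for every fixed $\varepsilon>0$, a policy within a factor $1+\varepsilon$ of the MDP optimum can be computed in time polynomial in $N$. There is no assumption on the load or on the spread of the rates. Section \ref{sec:limits} rules out index rules and fully polynomial schemes, and Section \ref{sec:examples} gives examples.

We first discuss the related literature.

\section{Literature Review}

The state-independent problem is known as data broadcast or maintenance scheduling \cite{AW,AGH}. Ammar and Wong \cite{AW} gave the square-root lower bound, and Bar-Noy et al.\ \cite{BBNS} gave a $9/8$-approximation. The closest work to ours is the approximation scheme of Kenyon, Schabanel and Young \cite{KSY}. These results compare with the best timetable, which can cost $\Theta(N)$ times the MDP optimum. Our treatment of the busiest queues borrows two ideas from \cite{KSY}: separating scales by the pigeonhole principle, and filling the free periods of a short schedule found by enumeration. It also uses interleaved arithmetic progressions with random offsets, as in \cite{KI}.

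The state-dependent problem has been studied as pull-based broadcast scheduling since Dykeman, Ammar and Wong \cite{DAW}. For equal rates, Xia et al.\ \cite{XMBG} proved optimality properties of serving the longest queue in a related model. For unequal rates, Su and Tassiulas \cite{ST} proposed priority indices, and Raissi-Dehkordi and Baras \cite{RB} derived the index of Whittle \cite{W}. These rules were evaluated by simulation. Combining a timetable with service on demand is also an established heuristic \cite{AFZ}. To our knowledge, no efficiently computable policy was known to be within a constant factor of optimal for arbitrary rates.

General results do not supply such a guarantee. Against adversarial arrivals, no online algorithm has a bounded ratio \cite{KPV}. The usual guarantees for restless bandits \cite{GMS,V} compare with Whittle's relaxation, and we show that this relaxation can be too small here by a factor of order $\sqrt N$.

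\section{Model and Analysis}\label{sec:model}

The queues have rates $\lambda_1\ge\dots\ge\lambda_N>0$. Put $\Lambda=\sum_i\lambda_i$ and $S=\sum_i\sqrt{\lambda_i}$. The system starts from $Y(0)=0$. In period $t$, independent Poisson numbers $Z_i(t)$ of customers arrive, with means $\lambda_i$. The server sees $X(t)=Y(t-1)+Z(t)$ and either empties one queue or idles, leaving $Y(t)$. As in \cite{LW}, queue $i$ costs $\lambda_i/2+Y_i(t)$ in period $t$, where the first term accounts for waiting within the period of arrival. Writing $|Y|=\sum_iY_i$, the cost of a policy $\pi$ is
\[
J(\pi)=\frac\Lambda2+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E|Y(t)|.
\]
Let $\OPT$ be the infimum over all randomized, history-dependent policies. Let $\STAT$ be the infimum over state-independent policies, whose decisions are independent of the arrivals.

Let $V_T$ be the least expected total cost of $T$ periods. Cut time into blocks of length $T$, and count in each block only the customers who arrived in it. This gives
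\begin{equation}\label{eq:VT}
V_T\le T\cdot\OPT .
\end{equation}
If $\Lambda<1$ and $\pi$ serves a nonempty queue whenever there is one, comparison with the slotted M/D/1 queue gives
\begin{equation}\label{eq:md1}
\Lambda/2\le\OPT\le J(\pi)\le\frac{\Lambda}{2(1-\Lambda)} .
\end{equation}

The \emph{age} $A_i(t)$ is $t$ minus the last time, at most $t$, at which queue $i$ was served. Time $0$ counts as a service. We call $\lambda_i(A_i(t)+1/2)$ the \emph{age cost}. A gap of $g$ periods between services has age cost $\lambda_ig^2/2$. If the services of a queue are independent of its arrivals, its expected cost equals its expected age cost.

\begin{lemma}\label{lem:basic}
(a) Let $\zeta_t=\sum_iv_iZ_i(t)$ with $v_i\in[0,1]$ and $\E\zeta_t\le\mu$. If $0<\beta\le1-\mu$, then
\[
\PP\Big(\sup_{m\ge0}\sum_{t=1}^m(\zeta_t-\mu-\beta)>x\Big)\le e^{-\beta x}.
\]
Now fix a policy and a queue of rate $\lambda$, and let $C$ be the expected cost of this queue over $T$ periods.

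(b) For $0<\eta<1$, we have $(1-\eta)\lambda\E A(t)\le\E Y(t)+1/(2\eta)$.

(c) Let $B_j$ be the sizes of the batches served, counting $Y(T)$ as a last batch. Then $\E\sum_jB_j^2\le\lambda(2C+T)$.

(d) For an integer $\ell\ge1$, the expected number of arrivals in period $t$ that take a position beyond $\ell$ in the queue is at most $\lambda\PP(X(t)\ge\ell)$.
\end{lemma}

{\noindent\bf Proof.} Part (a) is Kingman's martingale bound \cite{K}. We have $\log\E e^{\beta\zeta_t}\le\mu(\beta+\beta^2)\le\beta(\mu+\beta)$, so the maximal inequality for supermartingales applies.

For (b), $(1-\eta)\lambda A(t)-Y(t)$ is at most the supremum of the random walk with steps $(1-\eta)\lambda-Z$, run backward from $t$. Since $e^{-2\eta}-1\le-2\eta+2\eta^2$, the same argument bounds the tail of this supremum by $e^{-2\eta x}$.

For (c), take expectations in $\sum_jB_j^2=\sum_t(X(t)^2-Y(t-1)^2)$. For (d), use the Poisson identity $\E[Z\mathbf 1\{y+Z>\ell\}]=\lambda\PP(y+Z\ge\ell)$. \hfill$\Box$

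\begin{lemma}\label{lem:cancel}
Cancel some services of a queue at random. Suppose that, given the arrivals and the original schedule, any $r$ services are all cancelled with probability at most $\alpha^r$, where $\alpha\le1/2$. Then (a) the expected sum of the squared gaps in an interval grows by a factor of at most $1+4\alpha$, and (b) the cost $C$ over $T$ periods grows by at most $\alpha(6C+5T)$.
\end{lemma}

{\noindent\bf Proof.} Gaps $g_j$ and $g_l$ merge with probability at most $\alpha^{|j-l|}$. Since $\sum_{j,l}\alpha^{|j-l|}g_jg_l\le(1+4\alpha)\sum_jg_j^2$, we get (a).

For (b), let $g_j$ be the gap after batch $B_j$, the last gap ending at $T+1$. The added cost is at most
\[
\sum_{r\ge1}\alpha^r\,\E\sum_jB_jg_{j+r-1}\le\alpha\,\E\sum_j\big(B_j^2/\lambda+\lambda g_j^2\big).
\]
Lemma \ref{lem:basic}(c) bounds the first sum by $2C+T$. Lemma \ref{lem:basic}(b) with $\eta=1/2$ bounds the second by $4C+4T$. \hfill$\Box$

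\section{A Simple Hybrid Policy}\label{sec:hybrid}

\subsection{The optimal cost up to a constant}

For $0\le j\le N$, let $S_j=\sum_{i\le j}\sqrt{\lambda_i}$ and $\rho_j=\sum_{i>j}\lambda_i$. Define
\[
G=\min_{j:\,\rho_j<1}\frac{(2+S_j)^2}{1-\rho_j}.
\]
Let $k$ attain the minimum, and put
\[
s=2+S_k,\qquad\rho=\rho_k,\qquad\delta=1-\rho,\qquad\nu=G/\delta=s^2/\delta^2 .
\]
The queues in $H=\{1,\dots,k\}$ are \emph{heavy}. The others form the set $L$ of \emph{light} queues, and $Z_L(t)$ denotes their total arrivals. For $i\in H$, define a nominal gap $d_i=\sqrt{\nu/\lambda_i}$ and a nominal batch $b_i=\lambda_id_i=\sqrt{\lambda_i\nu}$.

Comparing $k$ with $k+1$ gives $\sqrt{\lambda_{k+1}}\le2s\delta/(s^2-\delta)$. If $\lambda_k<\delta$, comparing $k$ with $k-1$ gives $\sqrt{\lambda_k}\ge2s\delta/(s^2+\delta)$. If $\lambda_k\ge\delta$, then $\lambda_k\nu\ge G\ge4$. Since $\delta\le s^2/4$, we obtain
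\begin{equation}\label{eq:split}
\lambda_i\nu\le8\quad(i\in L),\qquad b_i\ge8/5\quad(i\in H).
\end{equation}
The following consequences are used throughout:
\begin{equation}\label{eq:facts}
\sum_{i\in H}\frac1{d_i}\le\delta,\quad\frac{8k}5\le\sum_{i\in H}b_i=\frac{S_ks}{\delta}\le G,\quad d_i\le\nu,\quad\frac1\delta\le\frac G4,\quad\Lambda\le G .
\end{equation}

Let $D_i$ be the power of two in $[2d_i,4d_i)$. Since $\sum_H1/D_i\le\delta/2$, Kraft's inequality gives disjoint residue classes modulo the $D_i$. The \emph{hybrid policy} serves each heavy queue in its residue class. In every other period it serves a nonempty light queue, if there is one.

\begin{theorem}\label{thm:formula}
For all $N$ and all rates, $J(\mathrm{hybrid})\le4G$ and
\[
\frac{\min(1,\Lambda)\,G}{12800}\le\OPT\le J(\mathrm{hybrid})\le16\min(1,\Lambda)\,G .
\]
\end{theorem}

{\noindent\bf Proof.} Let $R(t)$ be the number of light customers left after period $t$.

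\emph{Upper bound.} The heavy queues cost $\sum_H\lambda_iD_i/2\le2G$. They take at most $\delta m/2+k$ of any $m$ consecutive periods. Looking back to the last time at which $R$ was zero, we get
\begin{equation}\label{eq:light}
R(t)\le k+\max_{0\le m\le t}\sum_{t-m<r\le t}\big(Z_L(r)-\rho-\delta/2\big).
\end{equation}
So $\E R(t)\le k+2/\delta$ by Lemma \ref{lem:basic}(a), and the total cost is at most $4G$. If $\Lambda\le1/4$, then $G\le16/3$ and $\nu\le64/9$. In that case $H$ is empty by (\ref{eq:split}), and (\ref{eq:md1}) applies.

\emph{Lower bound.} It suffices to consider a policy of cost $J\le G/100$. All averages below are expected time averages, taken along horizons on which they converge. Let $c_i$ be the average cost of queue $i$.

Call a customer a \emph{follower} if it is not first in its queue. The expected number of followers joining queue $i$ in period $t$ is at most $\lambda_i\E Y_i(t-1)+\lambda_i^2/2$. Hence
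\begin{equation}\label{eq:follow}
\text{followers join queue $i$ at average rate at most }\lambda_ic_i .
\end{equation}
Light followers therefore have rate at most $8J/\nu\le0.08\delta$. Every other light customer needs its own period. So the fraction of periods in which no light customer is served is at most $1.08\delta$.

Let $f_i$ be the service frequency of $i\in H$, so that $\sum_Hf_i\le1.08\delta$. Lemma \ref{lem:basic}(c) and the Cauchy--Schwarz inequality give $2c_i+1\ge\lambda_i/f_i$. Summing gives $2J+k\ge S_k^2/(1.08\delta)$. With $x=S_k/s$, this and (\ref{eq:facts}) imply $0.02\ge x^2/1.08-5x/8$. Thus $x<3/4$, so $s<8$ and $G<64/\delta$. If $\delta>1/100$, the result follows from $J\ge\Lambda/2$.

Suppose $\delta\le1/100$, and let $B(t)$ be the number of light customers served in period $t$. The average of $|B(t)-\rho|$ is at most $\delta+1.08\delta+0.08\delta\le3\delta$. For every $n$,
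\[
\sum_{t<r\le t+n}(Z_L(r)-\rho)=R(t+n)-R(t)+\sum_{t<r\le t+n}(B(r)-\rho).
\]
A centered Poisson variable of variance $\mu\ge1$ has fourth moment at most $4\mu^2$. By H\"older's inequality, its mean absolute value is at least $\sqrt\mu/2$. Averaging over $t$ gives $\sqrt{\rho n}/2\le2J+3\delta n$ when $\rho n\ge1$. The choice $n=\lceil1/(200\delta^2)\rceil$ yields $J\ge0.009/\delta\ge G/12800$. \hfill$\Box$

\medskip
{\noindent\bf Remark.} Take $N$ queues of rate $1/N$. Serving every nonempty queue at once uses less than one service per period on average. So Whittle's relaxation, which constrains only this average, has value $1/2$. Theorem \ref{thm:formula} shows that $\OPT=\Theta(\sqrt N)$.

\subsection{The cost of state independence}

It is classical \cite{AW,BBNS} that $S^2/2\le\STAT\le S^2$. The lower bound holds because a queue served with frequency $f_i$ has age cost at least $\lambda_i/(2f_i)$. For the upper bound, serve queue $i$ with probability $\sqrt{\lambda_i}/S$ in each period.

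\begin{theorem}\label{thm:gap}
The ratio $\STAT/\OPT$ is within an absolute constant factor of $S^2/(\min(1,\Lambda)G)$. Moreover, $\OPT\ge(1-2\sqrt N/S)\,\STAT$.
\end{theorem}

{\noindent\bf Proof.} The first statement follows from Theorem \ref{thm:formula}. For the second, run any policy $\pi$ on an independent simulated copy of the arrivals. The resulting policy $\pi'$ is state-independent, and Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{eq:resample}
(1-\eta)J(\pi')\le J(\pi)+N/(2\eta).
\end{equation}
Take $\eta=\sqrt N/S$, which we may assume is below $1$, and use $S^2/2\le\STAT$. \hfill$\Box$

\section{An Approximation Scheme}\label{sec:ptas}

We now prove the main result. Running time counts operations on real numbers, including square roots and exponentials.

\begin{theorem}\label{thm:ptas}
For every fixed $\varepsilon>0$ there is an algorithm which, given any rates $\lambda_1,\dots,\lambda_N$, computes in time polynomial in $N$ a policy $\pi$ with $J(\pi)\le(1+\varepsilon)\OPT$. Each decision of $\pi$ also takes polynomial time.
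\end{theorem}

The difficulty is that $\delta$ can be very small. We then cannot round the rates up by a factor $1+\varepsilon$, or waste a fraction $\varepsilon$ of the periods. Every loss of capacity must be small compared with $\delta$.

Fix a small $\eta$ with $1/\eta$ an integer, and put
\[
K=\eta^{-10},\qquad\alpha=\eta/K,\qquad\kappa=\alpha^6 .
\]
Let $T$ be the power of two in $[K\nu,2K\nu)$. The notation $O(\cdot)$ hides only absolute constants. The theorem rests on two claims.

\begin{claim}\label{claim:renew}
By simulating a $T$-period policy of expected cost $C$, one obtains a policy with $J\le(1+O(\eta))C/T+O(\eta G)$.
\end{claim}

\begin{claim}\label{claim:finite}
For fixed $\eta$, a $T$-period policy of expected cost at most $V_T+O(\eta GT)$ can be computed and executed in time polynomial in $N$ and $T$.
\end{claim}

{\noindent\bf Proof of Theorem \ref{thm:ptas}.} We may assume that $\varepsilon$ is small, and it suffices to reach a ratio $1+O(\varepsilon)$. If $\Lambda\le\varepsilon$, use (\ref{eq:md1}).

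Next suppose $\Lambda>\varepsilon$ and $S^2\le N/\varepsilon^2$. The claims and (\ref{eq:VT}) give a policy of cost $\OPT+O(\eta G)$. By Theorem \ref{thm:formula}, it suffices to take $\eta\le\varepsilon^2$. The running time is polynomial because $T\le KG^2$ and $G\le(2+S)^2$.

Finally, if $S^2>N/\varepsilon^2$, scale all rates down until $S^2=N/\varepsilon^2$. Compute a policy for the scaled instance and run it on simulated arrivals. By (\ref{eq:resample}) with $\eta=\varepsilon$, this state-independent policy costs $(1+O(\varepsilon))\STAT$ in the scaled instance. Age costs are linear in the rates, so the same holds in the original instance. There $\OPT\ge(1-2\varepsilon)\STAT$ by Theorem \ref{thm:gap}. \hfill$\Box$

\subsection{From a finite horizon to the long run}

Clearing $R$ light customers can cost of order $R^2/\delta$. So before repeating a finite-horizon policy, we modify it to control the second moment of its final backlog.

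\medskip
{\noindent\bf Proof of Claim \ref{claim:renew}.} Let $\pi$ be the given policy. We alternate \emph{blocks} of $T$ periods with \emph{recoveries}. At the start of a block, the light queues will be empty and each heavy queue will hold $O_i$ old customers, with $\E O_i\le4b_i$.

\emph{The block.} Simulate $\pi$ from the empty state on the arrivals of this block. In this proof, $Y$ and $A$ refer to the simulation, which is independent of the $O_i$. Divide the block into stages of $w=\lceil\nu/\eta\rceil$ periods, the last possibly shorter. A stage is \emph{alarmed} if $|Y|>G/\eta$ throughout the preceding stage. Set $\theta=2$ in alarmed stages and $\theta=\eta$ in the others.

We copy the action of $\pi$ if it serves a heavy queue $i$ that really holds more than $\theta b_i$ customers, or a light queue that is really nonempty. Otherwise we serve any nonempty light queue, if there is one.

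No real light queue is longer than its simulated counterpart. In heavy queue $i$, the excess is $O_i$ until $\pi$ first serves it. Afterwards it is at most $\theta b_i$, where $\theta$ is the value at the latest service by $\pi$. Let $\mathcal E$ be the set of periods in the first stage, the alarmed stages and their successors. The excess at time $t$ is at most
\[
\eta b_i+(2b_i+O_i)\,\mathbf 1\{t\in\mathcal E\text{ or }A_i(t)>w\}.
\]
We have $\E|\mathcal E|\le w+2\eta C/G$. Also, by Markov's inequality and Lemma \ref{lem:basic}(b),
\[
b_i\PP(A_i(t)>w)\le\eta\lambda_i\E A_i(t)\le2\eta(\E Y_i(t)+1).
\]
Summing over $i$ and $t$, the block has expected cost at most $C+O(\eta(C+GT))$.

\emph{The final backlog.} Let $R$ be the real light backlog at time $T$. Let $t_0\le T$ be the last time at which the real light backlog was at most $G/\eta$. Each later period removes a light customer or serves a heavy queue above its threshold. If stage $j$ contains $t_0+1$, all stages after $j+1$ are alarmed.

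Stages $j$ and $j+1$ contain at most $k+\Xi_j$ heavy services, where $\Xi_j$ is the sum of $Z_i(t)/(\eta b_i)$ over $i\in H$ and over these two stages. Indeed, each service of queue $i$ after its first removes more than $\eta b_i$ of these arrivals. The same count applies to the later stages, with $2$ in place of $\eta$. Hence
\[
R\le G/\eta+2k+\max_j\Xi_j+\sum_{t_0<t\le T}(\zeta_t-1),\qquad\zeta_t=Z_L(t)+\sum_{i\in H}\frac{Z_i(t)}{2b_i}.
\]
Since $\E\zeta_t\le1-\delta/2$, Lemma \ref{lem:basic}(a) bounds the last sum by a variable with second moment $O(\delta^{-2})$. Every cumulant of $\eta\Xi_j$ is at most $2w\delta\le4G/\eta$, so $\E\Xi_j^4=O(G^4\eta^{-8})$. There are at most $K$ stages, so $\E\max_j\Xi_j^2=O(\sqrt KG^2\eta^{-4})$. Therefore
\begin{equation}\label{eq:second}
\E R^2=O(\eta KG^2).
\end{equation}

\emph{The recovery.} Run the hybrid policy for $\lceil3\nu\rceil\ge\max_iD_i$ periods, and then until the light queues are empty. The duration is independent of the heavy arrivals during the recovery. So the next block has $\E O_i\le\lambda_iD_i\le4b_i$, as required.

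In the first part, (\ref{eq:light}) holds with $R$ added to its right side. The light backlog thus costs $O(\nu(\E R+G))$, and ends at a value $R'$ with $\E R'^2=O(\E R^2+G^2)$. After $m$ further periods, if not yet empty, it is at most $R'+k+\Gamma-\delta m/4$. Here $\Gamma$ is the supremum in Lemma \ref{lem:basic}(a) for $Z_L$, with $\beta=\delta/4$. Put $Q=R'+k+\Gamma+1$. The second part lasts at most $4Q/\delta$ periods, and its light backlog costs at most $4Q^2/\delta$. New heavy customers and the term $\Lambda/2$ add $O(G)$ per period. By (\ref{eq:second}), all these costs have expected total
\[
O\big((\E R^2+G^2)/\delta\big)=O(\eta GT).
\]

It remains to count the heavy customers present at time $T$. Queue $i$ has at most $Y_i(T)+2b_i+O_i$ of them, and each waits at most $4d_i$ more periods. Averaging $\E Y_i(T)\le\E Y_i(T-m)+\lambda_im$ over $0\le m<\lceil d_i/\eta\rceil$ gives
\[
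\E Y_i(T)\le\frac\eta{d_i}\sum_{t\le T}\E Y_i(t)+\frac{b_i}\eta .
\]
Since $b_id_i=\nu$, these customers cost at most $4\eta C+O(k\nu/\eta)=O(\eta(C+GT))$.

A block and its recovery thus have expected cost at most $C+O(\eta(C+GT))$. They always last at least $T$ periods, which proves the claim. \hfill$\Box$

\subsection{A relaxed problem}

Call $x>0$ \emph{separating} if
\[
|\{i\in H:d_i\le x\}|\le\kappa\delta x\qquad\text{and}\qquad\sum_{i\in H:\,d_i>x}\lambda_i\le\kappa G/x .
\]
Both conditions hold when $\sum_Hd_i^{-1}\min(d_i/x,x/d_i)\le\kappa\delta$. The sum of this expression over all $x\in2^{\mathbb Z}$ is at most $4\delta$. So any $4/\kappa$ consecutive powers of two include a separating one. Choose separating powers of two
\[
P\in[1,2^{4/\kappa}),\qquad\tau\in(2^{-4/\kappa}\kappa\nu,\ \kappa\nu].
\]

If $\tau\ge P^2/\kappa$, the set of \emph{fast} queues is $F=\{i\in H:d_i\le\tau\}$. Otherwise we put $F=\emptyset$. All other queues are \emph{slow}. There is a constant $M$, depending only on $\eta$, such that
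\begin{equation}\label{eq:slow}
\lambda_iT\le M\quad\text{for every slow queue.}
\end{equation}
In the first case this follows from (\ref{eq:split}) and from $\lambda_i\le\nu/\tau^2$ on $H\setminus F$. In the second case $\nu$ is bounded in terms of $\eta$, and $\lambda_i\le\nu$.

Suppose $F\ne\emptyset$. Split it into $F_1=\{i\in H:d_i\le P\}$ and $F_2=F\setminus F_1$. Then
\begin{equation}\label{eq:sep}
1\le|F|\le\kappa\delta\tau,\quad|F_1|\le\kappa\delta P,\quad\sum_{F_2}\lambda_i\le\frac{\kappa G}P,\quad\sum_{H\setminus F}\lambda_i\le\frac{\kappa G}\tau .
\end{equation}
Divide the horizon into \emph{windows} of $\tau$ periods, and each window into \emph{frames} of $P$ periods. A \emph{reset} is a fictitious free service. We reset $F_1$ in the first period of each frame, and $F_2$ in the first period of each window.

Let $\psi(f)$ be the least expected age cost per period of $F_1$ in one frame, with resets, among random schedules that use at most $fP$ services in expectation. The number of deterministic schedules is bounded in terms of $\eta$. So $\psi$ is computable, and a mixture of two schedules attains it. With $\sigma=\sum_{F_2}\sqrt{\lambda_i}$, define for $0\le n\le\tau$
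\[
\Psi(n)=\min_{n'+n''=n}\Big\{\psi(n'/\tau)+\frac{\sigma^2\tau}{2(n''+|F|)}\Big\},
\]
where $n',n''$ are nonnegative integers. The function $\Psi$ is nonincreasing.

A window with at most $n$ fast services has fast age cost at least $\tau\Psi(n)$. To see this, note that resets only lower the ages. For $F_1$, consider a uniformly chosen frame of the window. A queue of $F_2$ served $r$ times costs at least $\lambda_i\tau^2/(2(r+1))$, and Cauchy--Schwarz gives the second term.

The \emph{relaxed problem} contains only the slow queues. In each of $T$ periods, the server either serves a slow queue or \emph{donates} the period. It pays the usual cost of the slow queues, plus $\tau\Psi(n_j)$ for each window $j$, where $n_j$ is the number of donations in that window. If $F=\emptyset$, we take $\Psi=0$ and $\tau=1$, and this is the original problem.

\begin{lemma}\label{lem:dp}
A policy for the relaxed problem with expected cost at most $V_T+O(\eta GT)$ can be computed in time polynomial in $N$ and $T$.
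\end{lemma}

{\noindent\bf Proof.} Let $W$ be the optimal value of the relaxed problem. Follow an optimal $T$-period policy, simulating the fast arrivals and donating whenever it does not serve a slow queue. Lemma \ref{lem:basic}(b) gives $(1-\eta)W\le V_T+|F|T/(2\eta)$. Since $V_T\le4GT$ and $|F|\le\kappa G$, we have $W\le V_T+O(\eta GT)$. It remains to find a policy of cost $(1+O(\eta))W$.

\emph{Capping.} Let $\ell=\lceil M/\eta\rceil$. Define the capped cost by replacing each $Y_i$ with $\min(Y_i,\ell)$. By Lemma \ref{lem:basic}(d) and (\ref{eq:slow}), the expected number of arrivals to queue $i$ beyond position $\ell$ in period $t$ is at most
\[
(\eta/T)\big(\E\min(Y_i(t-1),\ell)+\lambda_i\big).
\]
Each of them waits at most $T$ periods. So the cost of any policy is at most $1+2\eta$ times its capped cost.

\emph{Averaging.} Group the slow queues into at most $\ell+1$ classes by the value of $\lfloor\lambda_iT/\eta\rfloor$. Let $\bar\lambda_i$ be the average rate in the class of $i$. This preserves the total rate $\Lambda'$ of the slow queues.

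Let $U_t(x,n)$ be the optimal capped cost-to-go under the rates $\bar\lambda$, when $X(t)=x$ and $n$ periods of the current window have been donated. It depends on $x$ only through the number of queues of each class at each capped length. These counts take at most $(N+1)^{(\ell+1)^2}$ values. Their transition probabilities are sums of polynomially many products of multinomial probabilities. Backward induction therefore computes $U$ in polynomial time.

\emph{The error of averaging.} Let $e_i$ be the $i$th unit vector. The increment $U_t(x+e_i,n)-U_t(x,n)$ lies in $[0,T]$, because either state can imitate an optimal policy for the other. By symmetry, it is the same for all empty queues of one class. The numbers $\bar\lambda_i-\lambda_i$ sum to zero in each class and have size at most $\eta/T$. Subtracting the common increment in each class, we get
\[
\Big|\sum_i(\bar\lambda_i-\lambda_i)\big(U_t(x+e_i,n)-U_t(x,n)\big)\Big|\le\eta\|x\|_0,
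\]
where $\|x\|_0$ is the number of nonempty queues. Move the arrival rates linearly from $\lambda$ to $\bar\lambda$. The derivative of $\E U_t(y+Z,n)$ along this path is the expectation of the sum above at $x=y+Z$. Thus, if $\bar Z$ has rates $\bar\lambda$,
\[
|\E U_t(y+Z,n)-\E U_t(y+\bar Z,n)|\le\eta(\|y\|_0+\Lambda').
\]
Along a policy with capped cost $C'$ under the true rates, these errors have expected sum at most $2\eta C'$. Let $\bar U=\E U_1(\bar Z,0)$. Summing the Bellman inequalities gives $\bar U\le(1+2\eta)C'$ for every policy, so $\bar U\le(1+2\eta)W$. For the policy that is greedy with respect to $U$, they are equalities and give $(1-2\eta)C'\le\bar U$. This policy has the required cost. \hfill$\Box$

\subsection{Timetables for the fast queues}

If $F=\emptyset$, Lemma \ref{lem:dp} proves Claim \ref{claim:finite}. From now on assume $F\ne\emptyset$. We show that the bound $\Psi$ can nearly be attained.

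\begin{lemma}\label{lem:table}
For each $n\le\tau$, one can efficiently sample a schedule of $F$ on one window that uses at most $(1-\alpha)n+O(\kappa\delta\tau/\alpha)$ periods. Its expected age cost, with resets, is at most $(1+O(\alpha))\tau\Psi(n)+O(\alpha G\tau)$.
\end{lemma}

{\noindent\bf Proof.} Let $n',n''$ attain $\Psi(n)$.

\emph{The set $F_1$.} Cancel each service independently with probability $\alpha$. Lemma \ref{lem:cancel}(a) then shows that $\psi((1-\alpha)n'/\tau)\le(1+4\alpha)\psi(n'/\tau)$. Take an optimal mixture for the left side, with weights $p$ and $1-p$ and service frequency $f'\le(1-\alpha)n'/\tau$. Draw $\xi$ uniformly from $[0,1)$. In frame $j$, use the first schedule exactly when $\lfloor jp+\xi\rfloor>\lfloor(j-1)p+\xi\rfloor$. Each frame then has the right distribution. For the analysis, continue this pattern beyond the window.

Any $m$ consecutive periods contain $f'm\pm\Delta$ services, where $\Delta=3P$ if $F_1\ne\emptyset$ and $\Delta=0$ otherwise. If $F_1\ne\emptyset$, then $\delta P\ge1$ by (\ref{eq:sep}), so $P\le\delta P^2\le\kappa\delta\tau$. In both cases $\Delta\le3\kappa\delta\tau$. The free periods have density $\varphi=1-f'\ge\alpha+(1-\alpha)n''/\tau$. The $r$th free period is within $\Delta/\varphi$ of $r/\varphi$.

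\emph{The set $F_2$.} Assume that it is nonempty, and put
\[
f''=(1-\alpha)\frac{n''}\tau+\frac{\kappa\delta}\alpha<\varphi,\qquad\varphi_i=\frac{f''\sqrt{\lambda_i}}\sigma\quad(i\in F_2).
\]
Add a dummy queue $0$ with $\varphi_0=\varphi-f''$. Give each of these queues the points $(j+\xi_i)/\varphi_i$, $j=0,1,\dots$, with independent uniform $\xi_i\in[0,1)$. Sort all the points, and give the $r$th free period to the owner of the $r$th point. Periods given to the dummy are unused.

The window has at most $\varphi\tau+\Delta$ free periods. So it uses only points up to
\[
x^*=\tau+(\Delta+|F|+1)/\varphi=(1+O(\alpha))\tau .
\]
At most $f''x^*+|F|\le f''\tau+\Delta+2|F|+1$ of these belong to $F_2$. This proves the bound on the number of periods.

Call $r/\varphi$ the nominal time of the $r$th point, and fix $i\in F_2$. Given $\xi_i$, the numbers of points of the other queues $l$ between two successive points of $i$ are independent. Each is a random rounding of $\varphi_l/\varphi_i$, so its variance is at most its mean. The rank difference of successive points of $i$ thus has mean $\varphi/\varphi_i$ and variance at most $\varphi/\varphi_i$. Each nominal gap of $i$ therefore has second moment at most
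\[
\frac1{\varphi_i^2}+\frac1{\varphi\varphi_i}\le\frac2{\varphi_i^2}.
\]
This includes the first gap, which starts at $0$, as one sees by extending the progressions to negative $j$. At most $\varphi_ix^*+2$ nominal gaps start before time $\tau$.

Let $a_i(x)$ be the age at real time $x$ under the nominal times, with $a_i(x)=0$ for $x\le0$. Then $A_i(t)\le a_i(t-\Delta/\varphi)+2\Delta/\varphi$, and $a_i(x)\le\int_{x-1}^xa_i+1/2$. So the age cost of $i$ is at most $\lambda_i\int_0^\tau a_i+O(\lambda_i\tau P/\alpha)$. The integral is at most half the sum of the squares of the nominal gaps that start before $\tau$. Summing over $F_2$, the expected cost is at most
\[
\frac{x^*\sigma^2}{2f''}+\frac{2|F|\sigma^2}{(f'')^2}+O\Big(\frac{\tau P}\alpha\sum_{F_2}\lambda_i\Big).
\]
By (\ref{eq:sep}), we have $|F|\le\alpha f''\tau$ and $f''\tau\ge(1-\alpha)(n''+|F|)$, and the last term is $O(\kappa G\tau/\alpha)$. The lemma follows. \hfill$\Box$

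\subsection{Implementing the relaxed policy}

{\noindent\bf Proof of Claim \ref{claim:finite}.} Simulate the policy of Lemma \ref{lem:dp} on the true slow arrivals. Its expected cost is $O(GT)$. The donations of each window will determine the fast timetable of the next window.

We first limit their number. Let $\bar n=2\lceil\delta\tau/\alpha\rceil$. If $\bar n\le\tau$, then $\Psi(\bar n)\le2\alpha G$. To see this, split $\bar n$ equally, and serve each $i\in F_1$ with probability $1/(\alpha d_i)$ in each period. Hence $\hat n_j=\min(n_j,\bar n)$ satisfies $\Psi(\hat n_j)\le\Psi(n_j)+2\alpha G$. Put $n_0=\tau$, which minimizes $\Psi$.

The policy consists of three rules, with independent random choices.
\begin{enumerate}
\item In window $j$, follow the timetable of Lemma \ref{lem:table} for $\hat n_{j-1}$.
\item Divide the periods into consecutive groups of $q=\lceil1/(\alpha^2\delta)\rceil$. In one uniformly chosen period of each group, override the timetable. In that period serve each $i\in F$ with probability $1/(\delta d_i)$, and idle with the remaining probability.
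\item Each slow service in the simulation issues an \emph{order}. Divide the orders into consecutive groups of $\lceil1/(\alpha\delta)\rceil$, and cancel one in each group, at a uniform position chosen in advance. Execute the other orders first come, first served, in the periods not taken by rules 1 and 2.
\end{enumerate}

\emph{Fast queues.} Their services are independent of their arrivals, so we may use age costs. By Lemmas \ref{lem:table} and \ref{lem:cancel}(a), the surviving timetable services, with resets, give expected cost at most
\begin{equation}\label{eq:fast}
(1+O(\alpha))\,\tau\,\E\sum_{j=1}^{T/\tau}\Psi(n_j)+O(\alpha GT).
\end{equation}
We now remove the resets. At a reset of queue $i$, let $\beta$ be the time since rule 2 last served it, or since time $0$. Let $g$ be the gap that follows the reset. Removing the reset adds at most
\[
\lambda_i\beta g\le\alpha\lambda_ig^2/2+\lambda_i\beta^2/(2\alpha).
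\]
The first terms sum to at most $\alpha$ times the cost with resets. Since $\beta/q$ is at most one plus a geometric variable of mean $\delta d_i$, we have $\lambda_i\E\beta^2=O(\nu/\alpha^4)$. There are at most $2\kappa\delta T$ resets by (\ref{eq:sep}). So the second terms sum to $O(\kappa GT/\alpha^5)=O(\alpha GT)$, and a bound of the form (\ref{eq:fast}) holds for the true cost.

\emph{The list of orders.} Let $m_j$ be the number of periods of window $j$ taken by rules 1 and 2. Let $o_j$ be the number of surviving orders issued in that window. Recall that $\delta\tau\ge1/\kappa$. For small $\eta$,
\[
m_j\le(1-\alpha)\hat n_{j-1}+\alpha\delta\tau/4,\qquad o_j\le(1-\alpha\delta/2)(\tau-n_j)+2 .
\]
Hence $o_j+m_{j+1}\le\tau$.

At any time, consider the interval since the list of pending orders was last empty. The length of the list equals the number of surviving orders in this interval, plus the number of periods taken, minus the length of the interval. Suppose the interval meets windows $u,\dots,v$. In its parts within $u$ and $v$, there is at most one order per period. For $u<j<v$, pair $o_j$ with $m_{j+1}$. The list therefore has length at most $m_u+m_{u+1}=O(\delta\tau/\alpha)$. Each window leaves at least $3\alpha\tau/4$ periods for orders, so no order waits more than $O(\tau/\alpha^2)$ periods.

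\emph{Slow heavy queues.} By Lemma \ref{lem:cancel}(b) and $k\le G$, the cancellations add $O(\alpha GT)$. By (\ref{eq:sep}), at most $\kappa GT/\tau$ customers join these queues in expectation. So the delays of the orders add $O(\kappa GT/\alpha^2)$.

\emph{Light queues.} A customer who has left the simulation but is really present belongs to the batch of a cancelled or pending order. We count such customers in three groups.
\begin{itemize}
\item Cancelled batches contain at most $\alpha\delta T$ light customers in expectation. They cost at most $\alpha\delta T^2\le2\eta GT$.
\item The first $1/\alpha$ customers of each pending batch number $O(\delta\tau/\alpha^2)=O(\alpha G)$ in total at any time.
\item The rest took a position beyond $1/\alpha$ in the simulation. By Lemma \ref{lem:basic}(d) and (\ref{eq:split}), their expected number is at most $(8\alpha/\nu)\sum_t\sum_L\E X_i(t)=O(\alpha GT/\nu)$. They cost $O(\alpha KGT)=O(\eta GT)$.
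\end{itemize}
The real cost thus exceeds the relaxed cost by $O(\eta GT)$. Lemma \ref{lem:dp} completes the proof. \hfill$\Box$

\medskip
{\noindent\bf Remark.} The degree of the polynomial in Theorem \ref{thm:ptas} is exponential in a power of $1/\varepsilon$, so the scheme is not practical as it stands. We have treated only the average cost. The case of a fixed discount factor, which \cite{LW} also considers, is not covered.

\section{Limits of Simpler Policies and Faster Algorithms}\label{sec:limits}

An \emph{index rule} is a fixed total order on the pairs $(\lambda,x)$ with $x\ge1$, in which $(\lambda,x+1)$ ranks above $(\lambda,x)$. It serves a nonempty queue whose rate and length rank highest. With a fixed tie-breaking rule, this covers longest queue first and Whittle's index policy.

\begin{theorem}\label{thm:index}
For every index rule, the ratio $J/\OPT$ is unbounded over all instances.
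\end{theorem}

{\noindent\bf Proof.} Take one large queue of rate $1$ and $\lfloor(1-\beta)/\lambda\rfloor$ small queues of rate $\lambda$. Then $G\le9/\beta$. If the ratio were bounded, we would have $J\le c/\beta$ for a constant $c$. We fix $\beta$ and let $\lambda\to0$. There are two cases.

\emph{Case 1: some pair $(1,x)$ ranks above $(\lambda,1)$ along a sequence $\lambda\to0$.} By (\ref{eq:follow}), the rate of followers in the small queues tends to zero. So the fraction of periods that serve a small queue of length one tends to $1-\beta$. No such service occurs when $x$ or more customers have just joined the large queue. This is impossible if $\beta<\PP(Z_1(t)\ge x)$.

\emph{Case 2: for every $x$, the pair $(\lambda,1)$ ranks above $(1,x)$ for all small $\lambda$.} Let $m=\lceil\beta^{-2}\rceil$, and consider any $2m$ consecutive periods. Let $E$ be the event that their small arrivals join distinct queues and that, for every $r\in[m,2m]$, the first $r$ periods bring more than $r$ of them. By Donsker's theorem there is an absolute $p>0$ such that $\PP(E)\ge2p$ when $\beta$, and then $\lambda$, are small enough.

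On $E$, some small queue is nonempty throughout the last $m$ periods. The large queue is then served only if it holds more than $x$ customers. Such services have frequency at most $1/x$. Taking $x\ge m/p$, the large queue has age at least $m$ in a fraction at least $p$ of the periods. Lemma \ref{lem:basic}(b) gives $J\ge pm/2-1$, which exceeds $c/\beta$ for small $\beta$. \hfill$\Box$

\medskip
Kobayashi, Lin and Swernofsky \cite{KLS} proved that dense pinwheel scheduling is strongly NP-complete. In an equivalent form \cite{Holte}, one is given positive integers $a_1,\dots,a_N$ in unary with $\sum_i1/a_i=1$, and asks for pairwise disjoint residue classes modulo the $a_i$. Theorem \ref{thm:gap} transfers this hardness to the MDP.

\begin{theorem}\label{thm:hard}
Unless P $=$ NP, no algorithm approximates the value $\OPT$ within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.
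\end{theorem}

{\noindent\bf Proof.} Let $a=\max_ia_i$, $\theta=400Na^8$ and $\lambda_i=\theta/a_i^2$, so that $S^2=\theta$. A gap $g$ of queue $i$ has age cost
\[
\theta\Big(\frac g{a_i}-\frac12+\frac{(g-a_i)^2}{2a_i^2}\Big).
\]
If the classes exist, then $\OPT\le\STAT=\theta/2$.

Otherwise, cut time into intervals of $a^2$ periods. In any schedule, each interval meets a gap with $g\ne a_i$, because classes that are disjoint on such an interval are disjoint everywhere. A gap of this kind meets at most $2+g/a^2\le4(g-a_i)^2$ intervals. Summing over all gaps gives $\STAT\ge(\theta/2)(1+1/(4a^4))$. By Theorem \ref{thm:gap}, $\OPT\ge(\theta/2)(1+1/(8a^4))$. An approximation with $\varepsilon=1/(20a^4)$ separates the two cases. \hfill$\Box$

\section{Examples}\label{sec:examples}

Table \ref{table} evaluates $G$ and $S^2$ for several families of instances.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|}
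\hline
Rates & Heavy queues & $\OPT$ & $\STAT$\\ \hline
Equal, $\Lambda=1/2$ & $0$ & $1$ & $N$\\
Equal, $\Lambda=1$ & $\sqrt N$ & $\sqrt N$ & $N$\\
Equal, $\Lambda=2$ & $N$ & $N$ & $N$\\
$\lambda_1=1$, the others equal with total $1/2$ & $1$ & $1$ & $N$\\
$\lambda_i\propto1/i$, fixed $\Lambda>1$ & $N^{1-1/\Lambda}$ & $N^{1-1/\Lambda}$ & $N/\log N$\\ \hline
\end{tabular}
\caption{Orders of growth as $N\to\infty$}\label{table}
\end{table}

With equal rates and a fixed $\Lambda>1$, a timetable is within a constant factor of optimal. The last two rows show that this fails for unequal rates. Observing the queues can then save a polynomial factor, even though customers arrive faster than they could be served one at a time.

\end{document}
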